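# Efficient Debiased Machine Learning of Sharp Identified Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper develops optimal inference on the sharp identified set of a partially linear model with an interval-valued outcome or treatment, where the nuisance function is itself only set-identified. I derive the exact power bound and the instrument that achieves it. I then construct a confidence region from machine-learned first stages. Its finite-sample coverage error is bounded by a product of two first-stage errors, with no margin or smooth-boundary condition. The region attains the power bound up to a displacement of the order of the first-stage error. Under explicit accuracy conditions it attains the bound exactly, at root-$N$ and at slower rates. The results also apply to ordinary conditional moment inequalities.

## 1. Introduction and Motivation.

Surveys often record a bracket $[Y_L,Y_U]$ in place of an outcome $Y$. Suppose the missing outcome obeys

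$$Y=D'\beta_0+f_0(X)+U,\qquad E[U\mid D,X]=0,\qquad Y_L\le Y\le Y_U, \tag{1.1}$$

where $X$ is a long vector of controls and $f_0$ is unrestricted. Semenova (2023) gives debiased machine learning inference for the coefficients compatible with one instrument, the residual $D-E[D\mid X]$. She notes that this set need not be sharp and leaves sharp bounds open (Remark 2 and Section 7). The difference can be large. In her simulation design the estimated set is an ellipse of fixed size, while the sharp set is a point.

This paper determines how much a sample can reveal about $\beta_0$ when all of (1.1) is used, and constructs a confidence region that reaches this limit. For moment equalities the answer is Chamberlain's (1987, 1992) bound, attained by estimating the optimal instrument (Newey, 1990). Here it is a weighted distance $\rho(b)$ between the bracket regressions and the model with coefficient $b$. Asymptotically, no honest region of level $1-\tau$ excludes $b$ with probability above

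$$\Phi\big(\sqrt N\rho(b)-z_\tau\big),\qquad z_\tau=\Phi^{-1}(1-\tau). \tag{1.2}$$

Two obstacles stand in the way of attaining (1.2). First, $f_0$ is not identified, so no first stage converges to it. Second, the optimal instrument is typically zero on most of the sample. Centering it by a fitted conditional mean would then make Semenova's sign mistakes a first-order source of bias.

I avoid both by balancing the instrument exactly under a *fitted* treatment distribution. The sharp set depends on that distribution only through its null sets, so the balanced inequality is valid for every feasible $f_0$. Its sample analog has a doubly robust bias that involves only identified functions.

**Literature review. Set identification.** Interval regression goes back to Manski and Tamer (2002), and $\rho^2$ is a weighted, profiled form of their minimum-distance criterion. Beresteanu and Molinari (2008), Bontemps, Magnac and Maurin (2012) and Kaido and Santos (2014) study sets defined by finitely many moments. Korobka and Semenova (2026) add a machine-learned, point-identified nuisance to finitely many inequalities.

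Andrews and Shi (2013) and Chernozhukov, Lee and Rosen (2013) treat conditional inequalities. Armstrong (2014), Armstrong and Chan (2016) and Chetverikov (2018) obtain adaptive rates, which carry a logarithmic factor. Armstrong (2015) avoids that factor with critical values that exploit smoothness. Finite-dimensional linear nuisances are covered by Cox and Shi (2023), Bai et al. (2026) and Andrews, Roth and Pakes (2023); the last paper reaches a root-$N$ power envelope under a constraint qualification. Chernozhukov, Newey and Santos (2023) allow sieve nuisances.

That the best test of a convex Gaussian null is obtained by projection is classical (Ingster and Suslina, 2003; Romano, Shaikh and Wolf, 2014; Armstrong and Kolesár, 2018), and my proof of the bound adapts that argument. To my knowledge, no feasible test was known to attain (1.2) at slower than root-$N$ rates, even without a nuisance function.

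**Orthogonality.** The score below has the augmented weighting form of Robins, Rotnitzky and Zhao (1994), used with sample splitting as in Chernozhukov et al. (2018). Learning a direction on one sample and testing it on another underlies Ji, Lei and Spector (2023) and Lundborg et al. (2024). Proposition 4.1 uses the mixture argument of Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2024).

**Structure of the paper.** Section 2 constructs the region, and Section 3 gives the general theory. Section 4 specializes it to (1.1). Section 5 and Appendix A hold the proofs.

## 2. Set-Up.

### 2.1 General Framework

The data $W_1,\dots,W_N$ are i.i.d. with law $P$, and $W$ contains conditioning variables $(Z,X)$. The moment function $m(W,b)\in\mathbb R^J$ is affine in $b$. The parameter space $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior. Put $\gamma_b(Z,X)=E[m(W,b)\mid Z,X]$. The target is

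$$\mathcal B^*=\{b\in\Theta:\ \gamma_b(Z,X)\le Af(X)\text{ a.s. for some measurable real function }f\}. \tag{2.1}$$

Vector inequalities are coordinatewise. Two structures are allowed.

- **(I) Interval structure:** $J=2$, $A=(1,-1)'$ and $m_1+m_2\le0$.
- **(O) Ordinary inequalities:** $J$ is arbitrary, $A=0$ and $Z$ is constant.

Let $p(z\mid x)$ be the conditional density of $Z$ with respect to a known measure $\nu$. Under (O), $p=1$.

Under (I), let $\tilde Z$ be a conditionally independent copy of $Z$ given $X$. Taking $f$ to be the conditional essential supremum of $\gamma_{b,1}$ shows that

$$b\in\mathcal B^*\iff \gamma_{b,1}(Z,X)+\gamma_{b,2}(\tilde Z,X)\le0\ \text{ a.s.} \tag{2.2}$$

### 2.2 Examples

**Example 1 (Partially Linear Model and IV Model).** Impose $E[U\mid Z,X]=0$ in (1.1), with $Z=D$ in the exogenous case. Take $m=(Y_L-D'b,\ D'b-Y_U)'$. The model implies the inequalities in (2.1). Conversely, if they hold, then $Y=Y_L+\lambda(Z,X)(Y_U-Y_L)$ satisfies the model for a suitable $\lambda\in[0,1]$. Hence $\mathcal B^*$ is sharp.

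Write $\mu_L=E[Y_L\mid D,X]$ and $\mu_U=E[Y_U\mid D,X]$. When $Z=D$, (2.2) reads

$$(\tilde D-D)'b\le\mu_U(\tilde D,X)-\mu_L(D,X)\quad\text{a.s.}$$

**Example 2 (Interval-Valued Treatment).** Let $Y$ be observed and $D_L\le D\le D_U$. Suppose $E[Y\mid D,D_L,D_U,X]=D'\beta_0+f_0(X)$ and $\Theta\subset\mathbb R^d_+$. Take $Z=(D_L,D_U)$ and $m=(Y-D_U'b,\ D_L'b-Y)'$. Sharpness follows by choosing $D=D_L+\lambda(Z,X)(D_U-D_L)$.

**Example 3 (Intersection Bounds).** Structure (O) with $m=b-Y$ gives the upper bound $\operatorname{ess\,inf}E[Y\mid X]$.

### 2.3 Binary treatment

Let $D\in\{0,1\}$ in (1.1). Put $\eta(X)=E[D\mid X]\in(0,1)$ and

$$\theta(X)=\mu_U(1,X)-\mu_L(0,X),\qquad \omega(X)=\frac{\operatorname{Var}(Y_U\mid D=1,X)}{\eta(X)}+\frac{\operatorname{Var}(Y_L\mid D=0,X)}{1-\eta(X)}.$$

The sharp upper bound is $\bar\beta=\operatorname{ess\,inf}\theta(X)$. Semenova's bound averages $\theta$ with weights $\eta(1-\eta)$. Any weight $k(X)\ge0$ can be used to test a value $b>\bar\beta$, with signal-to-noise ratio $E[k(b-\theta)]/(E[k^2\omega])^{1/2}$. The best weight is $k=(b-\theta)_+/\omega$, and the best ratio is

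$$\rho(b)=\big(E[(b-\theta(X))_+^2/\omega(X)]\big)^{1/2}. \tag{2.3}$$

This weight concentrates near the contact set, where the inequalities bind. It depends on both $b$ and $P$, so it must be learned.

### 2.4 General case

**The distance.** Let $\Omega_b$ be $\operatorname{Var}(m(W,b)\mid Z,X)$ under (O), and the diagonal part of this matrix under (I). Define

$$Q(v,\Omega)=\max_{h\ge0}\,(2h'v-h'\Omega h),$$

with maximizer $h(v,\Omega)$. For diagonal $\Omega$, $h_j=(v_j)_+/\Omega_{jj}$. For a function $\phi(Z,X)$, set

$$R_b[\phi]^2=E\min_{f\in\mathbb R}E[Q(\phi-Af,\Omega_b)\mid X],\qquad \rho(b)=R_b[\gamma_b]. \tag{2.4}$$

By Lemma A.1, $\rho(b)=0$ exactly on $\mathcal B^*$.

**Balanced instruments.** An auxiliary sample supplies estimates $\hat\gamma_b$, $\hat\Omega_b$ and $\hat p$. Under (O), take $\hat p=1$. Trimming is allowed, so $\hat p$ need not integrate to one. Put

$$\mathcal T=\{\hat p>0\},\qquad \hat E[\psi\mid X]=\int\psi(z,X)\,\hat p(z\mid X)\,d\nu(z),\qquad \hat E\psi=E\,\hat E[\psi\mid X].$$

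Call $H(Z,X)\in\mathbb R^J_+$ *balanced* if it vanishes off $\mathcal T$, has a finite conditional fourth moment, and satisfies $\hat E[A'H\mid X]=0$. Under (I), also require $H_1H_2=0$.

Let $\hat R$ be (2.4) computed with $\hat E[\cdot\mid X]$ and $\hat\Omega_b$, and let $\hat f(X)$ be the minimizer. The instrument generated by a working function $\phi$ is

$$H[\phi]=h(\phi-A\hat f,\hat\Omega_b)\,1_{\mathcal T}.$$

Under (I), it costs one scalar convex minimization per observation.

**The orthogonal score.** For a balanced $H$, define

$$\xi=H'(m(W,b)-\hat\gamma_b),\qquad g=\xi+\hat E[H'\hat\gamma_b\mid X].$$

Adding and subtracting $\hat E[H'\gamma_b\mid X]$ gives

$$E[g\mid X]=G(X)+B(X),\quad G(X)=\hat E[H'\gamma_b\mid X],\quad B(X)=E[H'(\gamma_b-\hat\gamma_b)(1-\hat p/p)\mid X]. \tag{2.5}$$

If $b\in\mathcal B^*$ and $\hat p$ vanishes wherever $p$ does, then $G(X)\le f(X)\hat E[A'H\mid X]=0$. The unidentified function has dropped out.

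### 2.5 Overview of Main Results

**Definition 2.1 (Confidence Region).** Fix $\tau\in(0,1/2)$, a constant $\ell$ and a tolerance $u_N\ge0$. Using the auxiliary sample, choose directions $q(b)$ with $\|q(b)\|\le1$ and $b+u_Nq(b)\in\Theta$. For each $b$:

1. Take $H=H[\hat\gamma_b-u_N\mathbf 1]$, where $\mathbf 1=(1,\dots,1)'$.
2. If $\hat E[\|H\|\mid X_i]=0$ for every $i$, replace it by $H[\hat\gamma_{b+u_Nq(b)}]$.
3. Reject $b$ if
$$\sum_{i=1}^Ng_i>z_\tau\Big(\sum_{i=1}^N\xi_i^2\Big)^{1/2}+\ell\Big(\sum_{i=1}^N\hat E[\|H\|^4\mid X_i]\Big)^{1/4}. \tag{2.6}$$

The region $\widehat{\mathcal C}$ consists of the values not rejected.

The last term in (2.6) protects against instruments supported on few observations. A vanishing instrument never rejects, so Step 2 can only add power. The direction $q(b)$ is meant to point away from the identified set; for a scalar upper bound, $q=1$.

Theorems 1 and 2 show that $\widehat{\mathcal C}$ covers each point of $\mathcal B^*$ and eventually excludes every other point. Theorem 3 is the bound (1.2). Theorems 4–6 show that the bound is attained.

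## 3. Theoretical Results.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_{P,2}$ is the mean square norm, and $\|\cdot\|_\infty$ is the essential supremum. The symbol $\lesssim$ hides constants that do not depend on $N$. The law $P$, including the dimension of $X$, may change with $N$.

The auxiliary sample has size $o(N)$, for instance $N/\log N$, and I condition on it. Asymptotic conclusions hold unconditionally if the first-stage conditions hold with probability tending to one.

### 3.1 Assumptions

**Assumption 3.1 (Moments).** For some $M\ge1$ and every $b\in\Theta$, $E\|m\|^4<\infty$, the eigenvalues of $\Omega_b$ are at least $1/M$, and $E[\|m-\gamma_b\|^4\mid Z,X]\le M$.

**Assumption 3.2 (Bounded First Stage).** The eigenvalues of $\hat\Omega_b$ lie in $[1/M,M]$. On $\mathcal T$, $\|\hat\gamma_b-\gamma_b\|\le M$ and $1/M\le\hat p/p\le M$. Under (I), $\hat\Omega_b$ is diagonal and $\hat\gamma_{b,1}+\hat\gamma_{b,2}\le0$.

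**Definition 3.1 (First-Stage Rates).** The product rate and the mean square rate are

$$r_N=\sup_b\|(\hat\gamma_b-\gamma_b)(\hat p/p-1)1_{\mathcal T}\|_{P,2},\qquad e_N=\sup_b\inf_{a(\cdot)}\|(\hat\gamma_b-\gamma_b-Aa(X))1_{\mathcal T}\|_{P,2}.$$

The uniform rate $\epsilon_N$ is a number such that, for each $b$ and some $a_b(X)$, every coordinate of $\hat\gamma_b-\gamma_b-Aa_b(X)$ lies in $[-\epsilon_N,\epsilon_N]$ on $\mathcal T$.

An error in learning $f_0$ is absorbed by $a(X)$, so among these rates it affects only $r_N$. The next two assumptions are used for efficiency. Theorems 1 and 2 do not need them.

**Assumption 3.3 (Identified Set).**

1. $\|\gamma_b-\gamma_{b'}\|\le M\|b-b'\|$ a.s.
2. For a constant $\delta>0$, some $b^\circ\in\Theta$ and some $f^\circ$, $\gamma_{b^\circ}+\delta\mathbf 1\le Af^\circ(X)$ a.s.
3. If $\rho(b_N)\to0$, then $\operatorname{dist}(b_N,\mathcal B^*)\to0$.

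In Example 1, part 2 holds if the outcome is on average at least $\delta$ from each end of its bracket, given $(Z,X)$. Part 3 is automatic for fixed $P$, because $\rho$ is continuous.

**Assumption 3.4 (Consistent First Stage).** The errors $\hat\gamma_b-\gamma_b$, $\hat\Omega_b-\Omega_b$ and $\hat p/p-1$ tend to zero uniformly on $\mathcal T\times\Theta$, and $r_N=o(N^{-1/2})$.

### 3.2 Results

**Theorem 1 (Coverage).** *Let Assumptions 3.1 and 3.2 hold. There is a constant $\ell_0(M,\tau)$ such that, for $\ell\ge\ell_0(M,\tau)$, every $N$ and every $b\in\mathcal B^*$,*

$$P(b\notin\widehat{\mathcal C})\le\tau+\sqrt{MN}\,r_N.$$

*The same bound holds for (2.6) with any balanced instrument chosen from the auxiliary sample and $X_1,\dots,X_N$.*

When $p$ is known, as in an experiment or under (O), $r_N=0$. Coverage then holds in finite samples even if the learner is inconsistent. From now on, fix $\ell\ge\ell_0(2M,\tau)$.

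Let $\rho_{\mathcal T}$ denote $\rho$ with $Q$ multiplied by $1_{\mathcal T}$.

**Theorem 2 (Sharpness).** *Let Assumptions 3.1 and 3.2 hold, with $\|\gamma_b\|\le M$. If*

$$\rho_{\mathcal T}(b_N)\big/\big(e_N+u_N+r_N+N^{-1/2}\big)\to\infty,$$

*then $P(b_N\in\widehat{\mathcal C})\to0$. In particular, let $P$ be fixed, $P(\mathcal T)\to1$ and $e_N+u_N+r_N\to0$. Then each $b\notin\mathcal B^*$ is excluded with probability tending to one, and the expected volume of $\widehat{\mathcal C}\setminus\mathcal B^*$ tends to zero.*

**Definition 3.2 (Local Honesty).** A *local perturbation* of $P$ is a sequence $dP_N=(1+\zeta_N)dP$ with

$$E[\zeta_N\mid Z,X]=0,\qquad\|\zeta_N\|_\infty\to0,\qquad NE\zeta_N^2=O(1).$$

A region $\mathcal C_N$ is *locally honest* if $\limsup P_N(b_N\notin\mathcal C_N)\le\tau$ for every local perturbation and all $b_N\in\mathcal B^*(P_N)$.

This asks little of a competitor. A local perturbation preserves the law of $(Z,X)$ and moves $\gamma_b$ by $O(N^{-1/2})$ in mean square. Assuming a slower mean square rate for a learner does not rule it out.

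Define $\mathcal B_N(c)=\{b\in\Theta:\sqrt N\rho(b)\le c\}$.

**Theorem 3 (Efficiency Bound).** *Under Assumptions 3.1 and 3.3, every locally honest region based on $N+o(N)$ observations satisfies, for each $c\ge0$,*

$$\limsup_N\ \sup_{b\in\mathcal B_N(c)}P(b\notin\mathcal C_N)\le\Phi(c-z_\tau).$$

**Theorem 4 (Attaining the Bound).** *Let Assumptions 3.1–3.4 hold, with $P(\mathcal T)=1$ and $\epsilon_N\le u_N\to0$. Put $K=2\operatorname{diam}(\Theta)/\delta$. Then $\widehat{\mathcal C}$ is locally honest and, for each $c>0$,*

$$\liminf_N\ \inf_{b\in\Theta:\ \operatorname{dist}(b,\mathcal B_N(c))>Ku_N}P(b\notin\widehat{\mathcal C})\ge\Phi(c-z_\tau).$$

Theorems 3 and 4 are the main result. One region matches the best test against every alternative and at every power level above $\tau$, up to a displacement $Ku_N$. The contact set may have any shape, and $\mathcal B^*$ may have corners and flat faces.

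For exact statements, let $d=1$ and let $\bar\beta=\max\mathcal B^*$ stay away from the boundary of $\Theta$. Choose a feasible $\bar f$ at $\bar\beta$ and define the slack $s=A\bar f-\gamma_{\bar\beta}\ge0$. Suppose that, for constants $\kappa>0$ and $\alpha\ge0$ and along every sequence $t\downarrow0$,

$$\rho(\bar\beta+t)^2=(1+o(1))\,\kappa t^{2+\alpha}. \tag{3.1}$$

A larger $\alpha$ means a thinner contact set. Put $t_N=N^{-1/(2+\alpha)}$.

**Theorem 5 (Exact Local Power).** *Let Assumptions 3.1–3.4 and (3.1) hold, with $P(\mathcal T)=1$. Suppose that either*

*(a) $\epsilon_N+u_N=o(t_N)$; or*

*(b) $\alpha=0$, $q=1$, $P(0<s_j\le y)\le My$ for all $j$ and $y>0$, $\epsilon_N+N^{-1/2}=o(u_N)$, and $u_N=o(N^{-1/4})$.*

*Then $\widehat{\mathcal C}$ is locally honest and, for every $h>0$,*

$$P(\bar\beta+ht_N\notin\widehat{\mathcal C})\to\Phi\big(\sqrt{\kappa h^{2+\alpha}}-z_\tau\big).$$

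*No locally honest region has a larger limit at any $h$.*

Case (a) allows $u_N=0$, so neither $\alpha$ nor the learner's rate has to be known. Case (b) gives efficient root-$N$ inference from an $o(N^{-1/4})$ first stage.

**Remark 1.** Suppose $P(s_j=0)=0$ for all $j$, as is typical with a continuous treatment. Then

$$\rho(\bar\beta+t)^2\lesssim t^2\sum_jP(s_j\le Mt)=o(t^2).$$

By Theorem 3, no locally honest region has power above $\tau$ at distance $N^{-1/2}$. The root-$N$ theory for outer sets therefore cannot extend to the sharp set in this case.

**Remark 2.** A researcher certain of the uniform bound $\epsilon_N$ could inflate the plug-in set by $O(\epsilon_N)$. When $\epsilon_N=o(t_N)$ that set is shorter, but by Theorem 3 it is not locally honest. Here $\epsilon_N$ governs power only, and Theorem 1 continues to apply if the bound fails.

## 4. Partially Linear Model

### 4.1 The First Stage

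In model (1.1), $\hat\gamma_b=(\hat\mu_L-D'b,\ D'b-\hat\mu_U)'$ and $\hat\Omega$ does not depend on $b$. The learners are fitted once. For a discrete treatment, $\hat p$ is a propensity score. If $V=D-E[D\mid X]$ is independent of $X$, as in Semenova's basic case, $\hat p$ requires the treatment regression and a $d$-dimensional residual density.

If optimality is wanted at a single power level, less accuracy is needed.

**Definition 4.1 (Calibrated Test).** Let $d=1$ and fix $c>0$. Put

$$v_b(x)=\min_f\hat E[Q(\hat\gamma_b-Af,\hat\Omega)\mid X=x].$$

Take $n=\lceil N/\log N\rceil$ auxiliary covariate vectors $X_i^\dagger$ not used in fitting. Let $b^\dagger$ be the largest root of $n^{-1}\sum_iv_b(X_i^\dagger)=c^2/N$, or zero if there is none. Apply (2.6) to every $b$ with the single instrument $H[\hat\gamma_{b^\dagger}]$.

The resulting inequality is linear in $b$, so the confidence bound has a closed form.

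### 4.2 Results

**Theorem 6 (Efficiency with a Slower First Stage).** *Let Assumptions 3.1–3.4 and (3.1) hold in model (1.1), with $P(\mathcal T)=1$. Suppose there are numbers $\lambda_N$, functions $a_N$ and $\iota_N\to0$ such that*

$$|\hat\mu_L-\mu_L-\lambda_ND-a_N(X)|\le\iota_N(t_N+s_1),\qquad|\hat\mu_U-\mu_U-\lambda_ND-a_N(X)|\le\iota_N(t_N+s_2). \tag{4.1}$$

*Then the calibrated test is locally honest. At $b_N=\bar\beta+ht_N$ with $\kappa h^{2+\alpha}=c^2$, its power tends to the bound $\Phi(c-z_\tau)$.*

Condition (4.1) ignores errors of partially linear form and tolerates larger errors away from the contact set.

For examples, call a design a *midpoint design* if $Y_U-Y_L=\Delta>0$, $\mu_L=D'\beta_0+f_0(X)-\Delta/2$ and $\operatorname{Var}(Y_L\mid D,X)=\sigma^2$. Write $p_0=p(0\mid X)$ and $p_1=p(1\mid X)$.

**Corollary 4.1 (Rates and Constants).** *Let $P$ be fixed and $d=1$. Let Assumptions 3.1 and 3.3 hold, with $\mathcal B^*$ interior to $\Theta$ and $p$ bounded above and away from zero.*

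*(1) In a midpoint design with $D$ in a finite subset of $[0,1]$ containing both ends, $\mathcal B^*=[\beta_0-\Delta,\beta_0+\Delta]$ and*

$$t_N=N^{-1/2},\qquad\kappa=\sigma^{-2}E[(p_0^{-1}+p_1^{-1})^{-1}].$$

*The slack condition of Theorem 5(b) holds for $M$ large enough.*

*(2) In a midpoint design where $p(\cdot\mid X)$ is a continuous density on $[0,1]$, the set is the same and*

$$t_N=N^{-1/3},\qquad\kappa=(3\Delta\sigma^2)^{-1}E[(p_0^{-1/2}+p_1^{-1/2})^{-2}].$$

*(3) Let $D$ be binary and let $X\in\mathbb R^k$ be bounded. Suppose $\theta(x_0)=\bar\beta$ and $\theta(x)-\bar\beta\gtrsim\|x-x_0\|^2$. At $x_0$, let $\theta$ be twice differentiable, and let $\omega$ and the density $p_X$ be continuous and positive. Then*

$$t_N=N^{-2/(4+k)},\qquad\kappa=\frac{2(2\pi)^{k/2}\,p_X(x_0)}{\Gamma(3+k/2)\,\omega(x_0)\sqrt{\det\nabla^2\theta(x_0)}}.$$

*Under Assumption 3.4 with $P(\mathcal T)=1$, (4.1) holds if the fitted contrast error $\hat\theta-\theta$ has Lipschitz constant $o(t_N^{1/2})$.*

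The rates in (1) and (2) do not depend on the number of controls. For a uniformly distributed treatment in (2), the residual instrument gives $\beta_0\pm1.5\Delta$. In (3), accuracy of the order of the square root of the final rate separates what Theorem 6 needs from what it delivers, as in point-identified debiased inference.

The constants in (3) also apply to Example 3, with $\theta=E[Y\mid X]$ and $\omega=\operatorname{Var}(Y\mid X)$. Suppose $Y$ is bounded, $X$ has a density bounded above and below on a cube, $\omega$ is continuous and positive, and $\theta$ is Hölder of order $\varsigma>2$. Local polynomials on $n$ observations have uniform error $O_P((\log n/n)^{\varsigma/(2\varsigma+k)})$ (Stone, 1982). This is $o_P(t_N)$ for $n=N/\log N$. With a uniformly consistent variance estimate, the region is valid without smoothness and exactly efficient at every such law, with no logarithmic loss.

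The next result covers Gaussian treatments. Put $\mu=D'\beta_0+f_0(X)$.

**Corollary 4.2 (Gaussian Residual).** *Let Assumption 3.1 hold and let $V=D-E[D\mid X]\sim N(0,I_d)$ be independent of $X$. Suppose $\mu-\mu_L$ and $\mu_U-\mu$ lie in a fixed interval $[\underline\delta,\bar\delta]\subset(0,\infty)$. Then $\mathcal B^*=\{\beta_0\}$, and the following hold.*

*(1) If $\|b_N-\beta_0\|\le\underline\delta/\sqrt{2\log N}$, there is a law in the model with coefficient $b_N$ and the same distribution of $(D,X)$ whose $N$-sample total variation distance from $P$ tends to zero.*

*(2) Let Assumptions 3.2 and 3.4 hold and $\epsilon_N\le u_N\to0$. Suppose that, for sets $\mathcal X_N$ of probability at least $1/2$,*

$$\{X\in\mathcal X_N,\ \|V\|\le1.5\sqrt{\log N}\}\subset\mathcal T\subset\{\|V\|\le3\sqrt{\log N}\}.$$

*If $\liminf\|b_N-\beta_0\|\sqrt{2\log N}>\bar\delta$, then $P(b_N\in\widehat{\mathcal C})\to0$.*

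In a midpoint design the two radii agree and equal $\Delta/(2\sqrt{2\log N})$.

Finally, the two first-stage terms in Theorem 4 cannot be removed without further information. Let $P_0$ make $X$ uniform on $[0,1]$ and $D,Y_L$ fair coins, all independent, with $Y_U=Y_L+1$. Take $\Theta=[-2,2]$. Then $\mathcal B^*=[-1,1]$ and $\rho(1+t)=t$. Let the first stage report the functions belonging to $P_0$.

**Proposition 4.1 (Necessity).** *Let $\epsilon,\lambda\in(0,1/8]$, and let $\mathcal C_N$ be any region based on $N$ observations.*

*(1) Some law $P$ with $r_N=0$ and $\epsilon_N=\epsilon$ has $\max\mathcal B_N(c)\le1-2\epsilon+c\sqrt{2/N}$ and*
$$P(1\in\mathcal C_N)\ge P_0(1\in\mathcal C_N)-1/N.$$

*(2) Let $b=1+2\epsilon\lambda$. Some law $P$ with $r_N\lesssim\epsilon\lambda$ has $b\in\mathcal B^*(P)$ and*
$$P(b\notin\mathcal C_N)\ge P_0(b\notin\mathcal C_N)-1/N.$$

By (1), a displacement of order $\epsilon_N$ is unavoidable when $\sqrt N\epsilon_N\to\infty$. By (2), a region that is efficient at $P_0$ must undercover at some law with $r_N=O(N^{-1/2})$.

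## 5. Proofs

Write $\phi\preceq\psi$ if $\phi\le\psi+Aa(X)$ on $\mathcal T$ for some measurable $a$. Write $\phi\simeq\psi$ if equality holds there for some $a$. Since (2.6) is homogeneous in $H$, I may use the normalized instrument $\bar H[\phi]=H[\phi]/\hat R[\phi]$.

**Proof of Theorem 1.** Condition on $X_1,\dots,X_N$. The instrument is then fixed and the observations are independent. Put

$$S^2=\sum_i\operatorname{Var}(\xi_i\mid X_i),\qquad\hat S^2=\sum_i\xi_i^2,\qquad F=\sum_i\hat E[\|H\|^4\mid X_i].$$

**Step 1. Bias.** In both structures $\operatorname{Var}(\xi\mid Z,X)=H'\Omega_bH$; under (I) this uses $H_1H_2=0$. Hence $S^2\ge M^{-1}\sum_iE[\|H\|^2\mid X_i]$. If $S=0$, both sides of (2.6) vanish and there is no rejection. Assume $S>0$.

By (2.5), $G(X_i)\le0$. By Cauchy–Schwarz, $\sum_iB(X_i)\le S\Lambda$, where

$$\Lambda^2=M\sum_iE[\|\hat\gamma_b-\gamma_b\|^2(\hat p/p-1)^21_{\mathcal T}\mid X_i].$$

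Let $T=S^{-1}\sum_i(\xi_i-E[\xi_i\mid X_i])$ and $L=F^{1/4}/S$. Rejection implies

$$T+\Lambda>z_\tau\hat S/S+\ell L. \tag{5.1}$$

**Step 2. Small $L$.** Assumptions 3.1 and 3.2 give $\sum_iE[\xi_i^4\mid X_i]\lesssim F=L^4S^4$. By Cauchy–Schwarz, the third absolute central moments sum to $O(L^2S^3)$. The Berry–Esseen theorem therefore approximates the distribution function of $T$ by $\Phi$ with error $O(L^2)$.

The conditional mean of $\hat S^2$ is at least $S^2$. For $L\le1$, Chebyshev's inequality gives $\hat S/S\ge1-L$ except with probability $O(L^2)$. If $\ell\ge z_\tau+1$, the probability of (5.1) is thus at most

$$1-\Phi(z_\tau+L-\Lambda)+CL^2\le\tau-\Phi'(z_\tau+1)L+CL^2+\Lambda,$$

where $C$ depends only on $M$. This is at most $\tau+\Lambda$ when $L\le L_0:=\min\{1,\Phi'(z_\tau+1)/C\}$.

**Step 3. Large $L$.** Let $L>L_0$ and $\ell\ge(1+\tau^{-1/2})/L_0$. If $\Lambda\le1$, (5.1) forces $T>\tau^{-1/2}$, which has probability at most $\tau$. If $\Lambda>1$, the bound $\tau+\Lambda$ is trivial. Averaging over the covariates and using $E\Lambda\le\sqrt{MN}\,r_N$ completes the proof. ∎

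**Proof of Theorem 2.** Let $\phi=\hat\gamma_b-u_N\mathbf 1$, $H=H[\phi]$ and $\hat R=\hat R[\phi]$. The fitted and true weights are comparable on $\mathcal T$. Lemma A.1 gives $\hat R\gtrsim\rho_{\mathcal T}(b)$ for large $N$, and $\|H\|_\infty\lesssim1$. By that lemma and (2.5),

$$Eg\ge\hat R^2-C\hat R(e_N+u_N+r_N)=(1-o(1))\hat R^2.$$

Each of $Eg^2$, $E\xi^2$ and $\hat E\|H\|^4$ is $O(\hat R^2)$. Since $N\hat R^2\to\infty$, the left side of (2.6) is at least $(1-o_P(1))N\hat R^2$. The right side is $O_P(\sqrt N\hat R)$. This proves the first claim.

Now fix $P$ and $b\notin\mathcal B^*$. Under (I), the inequality $(x+y)_+\le(x-f)_++(y+f)_+$ gives

$$\rho_{\mathcal T}(b)^2\gtrsim E\big[(\gamma_{b,1}(Z,X)+\gamma_{b,2}(\tilde Z,X))_+^2\,1_{\mathcal T}(Z,X)1_{\mathcal T}(\tilde Z,X)\big].$$

The right side has a positive limit by (2.2). Under (O), $\rho_{\mathcal T}=\rho$. The first claim therefore applies. The volume statement follows from Fubini's theorem and bounded convergence. ∎

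**Proof of Theorem 3.** Take $b=b_N\in\mathcal B_N(c)$. Let $f^*$ be the minimizer in (2.4) and let $H^*=h(\gamma_b-Af^*,\Omega_b)$. By Assumption 3.3,

$$\gamma_b\preceq M\operatorname{dist}(b,\mathcal B^*)\mathbf 1,\qquad\operatorname{dist}(b,\mathcal B^*)\to0,$$

where $\preceq$ now refers to the whole support. Lemma A.1(4) gives $\|H^*\|_\infty\to0$.

**Step 1. A least favorable law.** Choose $K_N\to\infty$ with $K_N\|H^*\|_\infty\to0$. Let $e=m-\gamma_b$, and let $\tilde e$ be $e1\{\|e\|\le K_N\}$ centered conditionally on $(Z,X)$. Let $\Gamma$ be $E[e\tilde e'\mid Z,X]$ under (O), and its diagonal part under (I). The fourth moment bound gives $\Gamma-\Omega_b\to0$ and $E[\|\tilde e-e\|^2\mid Z,X]\to0$ uniformly. Put

$$\zeta_N=-\tilde e'\Gamma^{-1}\Omega_bH^*.$$

Then $\|\zeta_N\|_\infty\to0$ and $E\zeta_N^2=(1+o(1))\rho(b)^2$, so $\zeta_N$ defines a local perturbation $P_N$.

**Step 2. The law satisfies the null.** Let $\gamma^N=\gamma_b+E[e\zeta_N\mid Z,X]$ be the new regression. Under (O), $\gamma^N=\gamma_b-\Omega_bH^*\le0$ by (A.1).

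Under (I), consider a point with $H_1^*>0$. There $H_2^*=0$, and $\gamma_1^N=\gamma_{b,1}-\Omega_{b,11}H_1^*=f^*$. Since $m_1+m_2\le0$, also $\gamma_2^N\le-f^*$. The case $H_2^*>0$ is symmetric. Where $H^*=0$, the inequalities already hold. Hence $b\in\mathcal B^*(P_N)$.

**Step 3. Likelihood ratio.** Pass to a subsequence with $\sqrt N\rho(b)\to c_0\le c$. Expanding $\log(1+\zeta_N)$ and applying Lindeberg's theorem shows that the sample log likelihood ratio $\mathcal L_N$ converges under $P$ to $N(-c_0^2/2,c_0^2)$. For any $\lambda>0$,

$$P(b\notin\mathcal C_N)\le\lambda P_N(b\notin\mathcal C_N)+E(1-\lambda e^{\mathcal L_N})_+.$$

Take $\lambda=\exp(c_0z_\tau-c_0^2/2)$. The last term tends to $\Phi(c_0-z_\tau)-\lambda\tau$. Local honesty gives the result. ∎

**Proof of Theorem 4.**

**Step 1. Local honesty.** Under a local perturbation, $p$ is unchanged. The regression $\gamma_b$ moves by $o(1)$ uniformly and by $O(N^{-1/2})$ in mean square. Assumptions 3.1 and 3.2 therefore hold eventually with $2M$. The new product rate is at most

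$$r_N+\|(\hat p/p-1)1_{\mathcal T}\|_\infty\,O(N^{-1/2})=o(N^{-1/2}).$$

Theorem 1 applies. The auxiliary sample has size $o(N)$, so its law changes by $o(1)$ in total variation, and the conclusion also holds unconditionally. This step covers every balanced instrument and every $u_N$.

**Step 2. A power criterion.** Suppose that

$$\phi\preceq\gamma_b,\qquad\liminf\sqrt N\hat R[\phi]\ge c,\qquad\|H[\phi]\|_\infty=o(\sqrt N\hat R[\phi]). \tag{5.2}$$

Let $v$ be as in Lemma A.1. For $\bar H[\phi]$, nonnegativity and balance give $G(X)\ge v(X)/\hat R[\phi]$. The ratio $\sum_iv(X_i)/(N\hat R[\phi]^2)$ has mean one, and its variance is at most $\|v\|_\infty/(N\hat R[\phi]^2)\to0$. Thus $N^{-1/2}\sum_iG(X_i)\ge c-o_P(1)$. Lemma A.3 gives power at least $\Phi(c-z_\tau)-o(1)$.

**Step 3. Verification.** Let $b=b_N$ be farther than $Ku_N$ from $\mathcal B_N(c)$, and let $\phi=\hat\gamma_b-u_N\mathbf 1$. Then

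$$\gamma_b-2u_N\mathbf 1\preceq\phi\preceq\gamma_b.$$

Lemma A.2 with $y=2u_N$ yields $\hat R[\phi]\ge(1-o(1))\rho(b^-)$, where $\|b^--b\|\le Ku_N$. In particular, $\sqrt N\rho(b^-)>c$.

Lemma A.1(4) gives $\|H[\phi]\|_\infty\lesssim\operatorname{dist}(b,\mathcal B^*)$. Along a subsequence on which this distance tends to zero, the last condition in (5.2) follows. Along one on which it is bounded away from zero, so is $\rho(b^-)$ by Assumption 3.3(3), and the condition follows again. ∎

**Proof of Theorem 5.** Local honesty was shown above, and Theorem 3 bounds the power from above. It remains to bound it from below. Put $t=ht_N$, $b=\bar\beta+t$ and $\dot\gamma=\partial_b\gamma_b$. Then $\dot\gamma$ is bounded and

$$\gamma_b\simeq t\dot\gamma-s. \tag{5.3}$$

**Step 1. Relative accuracy suffices.** Suppose that, for some $\iota\to0$,

$$\gamma_b-\iota(t_N\mathbf 1+s)\preceq\phi\preceq\gamma_b+\iota(t_N\mathbf 1+s). \tag{5.4}$$

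For $|y|<1$, (5.3) gives

$$\gamma_b+y(t_N\mathbf 1+s)\simeq(1-y)\Big\{\gamma_{\bar\beta+t/(1-y)}+\frac{yt_N}{1-y}\mathbf 1\Big\}.$$

Apply this with $y=-\iota,\ \iota,\ 2\iota$. The constant shifts are $o(t_N)$, so Lemma A.2 and (3.1) imply

$$\hat R[\phi]=(1+o(1))\rho(b),\qquad\hat R[2\phi-\gamma_b]\le(1+o(1))\rho(b). \tag{5.5}$$

Write $\gamma_b=2\phi-(2\phi-\gamma_b)$ and $\bar H=\bar H[\phi]$. Lemma A.1(1) and (2) yield

$$EG(X)\ge2\hat R[\phi]-\hat R[2\phi-\gamma_b]\ge(1-o(1))\rho(b).$$

Also $\phi\preceq Ct_N\mathbf 1-s/2$. By Lemma A.1(4), $\|\bar H\|_\infty\lesssim t_N\sqrt N$, and $s_j\lesssim t_N$ wherever $\bar H_j>0$. Then (5.3) gives $EG(X)^2\lesssim t_N^2\to0$. Consequently

$$N^{-1/2}\sum_iG(X_i)\ge\sqrt{\kappa h^{2+\alpha}}-o_P(1),$$

and Lemma A.3 gives the required power.

**Step 2. Case (a).** The working function $\hat\gamma_b-u_N\mathbf 1$ satisfies (5.4).

**Step 3. Case (b).** Write $u=u_N$. For large $N$,

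$$\hat\gamma_b-u\mathbf 1\preceq(Mt+\epsilon_N-u)\mathbf 1\le0.$$

The first instrument vanishes, and the region uses $\phi=\hat\gamma_{b+u}$. Up to a term $Aa(X)$, this function equals $(t+u)\dot\gamma-s+O(\epsilon_N)$ uniformly. By (3.1), (A.2) and Lemma A.1(3), $\hat R[\phi]=(1+o(1))\sqrt\kappa\,u$.

Lemma A.1(4) shows that $\bar H=\bar H[\phi]$ is bounded and that $s_j\le Cu$ wherever $\bar H_j>0$. Therefore

$$0\le\hat E\bar H's\lesssim u\sum_jP(0<s_j\le Cu)\lesssim u^2=o(N^{-1/2}).$$

Moreover,

$$\hat R[\phi]=\hat E\bar H'\phi\le(t+u)\hat E\bar H'\dot\gamma+O(\epsilon_N),$$

so $\hat E\bar H'\dot\gamma\ge\sqrt\kappa-o(1)$. By (5.3), $\sqrt NEG(X)\ge h\sqrt\kappa-o(1)$ and $|G(X)|\lesssim u$. Lemma A.3 completes the proof. ∎

**Proof of Theorem 6.** Fix $h'>0$ and let $b'=\bar\beta+h't_N$. By (4.1), $\phi=\hat\gamma_{b'+\lambda_N}$ satisfies (5.4) at $b'$. By (5.5) and Lemma A.1(4),

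$$NEv_{b'+\lambda_N}(X)\to\kappa(h')^{2+\alpha},\qquad\|v_{b'+\lambda_N}\|_\infty\lesssim t_N^2.$$

The variance of $(N/n)\sum_iv_{b'+\lambda_N}(X_i^\dagger)$ is therefore $O(t_N^2\log N)\to0$.

The function $b\mapsto v_b(x)$ is convex, being a partial minimum of a jointly convex function. Taking $h'$ just below and just above $h$ shows that $b^\dagger=b_N+\lambda_N+o_P(t_N)$. Assumption 3.3(1) makes $D$ bounded. Hence $\hat\gamma_{b^\dagger}$ satisfies (5.4) at $b_N$ with probability tending to one.

Step 1 of the preceding proof bounds the power from below. Step 1 of the proof of Theorem 4 gives local honesty, and Theorem 3 gives the matching upper bound. ∎

**Proof of Corollary 4.1.** In (1) and (2), (2.2) gives the stated set. At $\bar\beta=\beta_0+\Delta$, take $\bar f=f_0-\Delta/2$, so that $s=(\Delta D,\Delta(1-D))'$. At $b=\bar\beta+t$ and $f=\bar f-a$, the inner criterion in (2.4) is

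$$\sigma^{-2}E\big[(a-(\Delta+t)D)_+^2+(t-a-(\Delta+t)(1-D))_+^2\mid X\big].$$

It is minimized at some $a\in[0,t]$. In (1) it equals $\sigma^{-2}\{p_0a^2+p_1(t-a)^2\}$ for small $t$. In (2) it equals

$$(1+o(1))\,\frac{p_0a^3+p_1(t-a)^3}{3\Delta\sigma^2}.$$

Minimization and dominated convergence give the constants. In (1), positive slacks are bounded away from zero.

In (3), let $b\ge\bar\beta$. The inner minimum is zero if $b\le\theta(x)$. Otherwise the minimizer lies between $\mu_U(1,x)-b$ and $\mu_L(0,x)$, and only these two inequalities contribute. Minimizing the two squares gives (2.3). Substitute $x=x_0+\sqrt t\,y$ and use

$$\int_{\mathbb R^k}(1-\|y\|^2)_+^2\,dy=2\pi^{k/2}/\Gamma(3+k/2)$$

to obtain $\alpha=k/2$ and $\kappa$.

For (4.1), let $\bar f$ be the midpoint of the feasible interval at $\bar\beta$. By Assumption 3.3(2), that interval has length at least $\min\{2\delta,\theta(x)-\bar\beta\}$. Every slack is thus at least a multiple of $\|x-x_0\|^2$. The two slacks belonging to $\mu_L(1,x)$ and $\mu_U(0,x)$ are bounded away from zero, because $\mu_U-\mu_L\ge2\delta$.

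Take $a_N=(\hat\mu_L-\mu_L)(0,\cdot)$ and $\lambda_N=(\hat\theta-\theta)(x_0)$. The errors in those two inequalities are $o(1)$, and the error for $\mu_L(0,x)$ is zero. The remaining error is

$$o(t_N^{1/2})\|x-x_0\|\le o(1)\,(t_N+\|x-x_0\|^2).\qquad∎$$

**Proof of Corollary 4.2.** Put $\vartheta=b-\beta_0$. If $\vartheta\ne0$, then $V'\vartheta$ is unbounded given $X$, so (2.2) fails.

For (1), add $V'\vartheta$ to both ends of the bracket on the event $|V'\vartheta|>\underline\delta$. This event has probability at most $2\Phi(-\sqrt{2\log N})=o(1/N)$. The function $\mu+V'\vartheta$ is partially linear with coefficient $b$, and it lies between the new bracket regressions everywhere.

For (2), put $y=\bar\delta+2u_N$ and $\phi=\hat\gamma_b-u_N\mathbf 1$. Then

$$-A\,V'\vartheta-y\mathbf 1\preceq\phi\preceq\gamma_b\preceq|V'\vartheta|\mathbf 1.$$

Lemma A.1(4) gives $\|H[\phi]\|_\infty\lesssim\sqrt{\log N}$. In the criterion for the leftmost function, at any $f$ one of the two terms is at least its value at $f=0$. By symmetry of $V$,

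$$\hat R[\phi]^2\gtrsim E\big[(V'\vartheta-y)_+^2\,1\{\|V\|\le1.5\sqrt{\log N}\}\big].$$

There is a constant $a\in(0,1)$ such that $V'\vartheta-y$ is bounded away from zero when $V'\vartheta/\|\vartheta\|\ge a\sqrt{2\log N}$. This event has probability $N^{-a^2+o(1)}$, while the truncation removes probability $o(1/N)$. So $N\hat R[\phi]^2$ grows polynomially, and (5.2) holds for every $c$. Step 2 of the proof of Theorem 4 uses only Assumptions 3.1, 3.2 and 3.4, and gives the claim. ∎

**Proof of Proposition 4.1.** Divide $[0,1]$ into $N^3$ equal cells. On each cell, let $\chi(x)$ be an independent random sign on the left half and its negative on the right half. Put $T=2D-1$.

For (1), keep the law of $(D,X)$ and set $P(Y_L=1\mid D,X)=1/2+\epsilon\chi T$. Then $\theta=1+2\epsilon\chi$ and $\omega\le1$, so (2.3) gives the bound on $\mathcal B_N(c)$.

For (2), set

$$P(D=1\mid X)=(1+\lambda\chi)/2,\qquad P(Y_L=1\mid D,X)=1/2-\epsilon(\chi-\lambda T).$$

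The sharp set is $[-1,1]+2\epsilon\lambda$, and $r_N\lesssim\epsilon\lambda$.

In both cases, averaging the law of one observation over its sign returns $P_0$. Two observations share a cell with probability at most $1/N$. The mixture of sample laws is therefore within $1/N$ of $P_0^N$ in total variation. Some realization of $\chi$ satisfies each claimed inequality. ∎

## Appendix A: Technical Lemmas

**Lemma A.1 (Distance and Instrument).** *Let Assumption 3.2 hold. Let $\phi,\psi$ have finite fourth moments on $\mathcal T$, with $\phi_1+\phi_2\le0$ under (I). Put $H=H[\phi]$ and $v(X)=\hat E[H'\hat\Omega_bH\mid X]$.*

1. *$H$ is balanced, $\hat E[H'\phi\mid X]=v(X)$, and $Ev(X)=\hat R[\phi]^2$.*
2. *$\hat EH'\psi\le\hat R[\phi]\hat R[\psi]$.*
3. *$\hat R$ is positively homogeneous, monotone for $\preceq$, and Lipschitz in the mean square norm on $\mathcal T$. Also $\hat R[\psi]=0$ if and only if $\psi\preceq0$.*
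4. *If $\phi\preceq y\mathbf 1-s$ for a number $y\ge0$ and a function $s\ge0$, then $\|H\|_\infty\lesssim y$, and $s_j\lesssim y$ wherever $H_j>0$.*

*Under Assumption 3.1, the same statements hold with $(p,\Omega_b)$ in place of $(\hat p,\hat\Omega_b)$.*

*Proof.* The Kuhn–Tucker conditions for $h=h(w,\Omega)$ are

$$w\le\Omega h,\qquad w_j=(\Omega h)_j\ \text{ if }h_j>0. \tag{A.1}$$

They imply $Q(w,\Omega)=h'w=h'\Omega h$ and $\|h\|\le M\|w_+\|$. With Cauchy–Schwarz they also give

$$Q(w,\Omega)^{1/2}=\max\{k'w:\ k\ge0,\ k'\Omega k\le1\}.$$

So $Q^{1/2}$ is positively homogeneous, monotone and $\sqrt M$-Lipschitz, and it vanishes exactly when $w\le0$.

Under (I), the inner criterion is convex, differentiable and coercive in $f$ whenever $\hat p(\cdot\mid x)$ has positive mass. Its smallest minimizer is measurable, and its first-order condition is $\hat E[H_1-H_2\mid X]=0$. The coordinates of $\phi-A\hat f$ have a nonpositive sum, so $H_1H_2=0$. If the mass is zero, or under (O), take $\hat f=0$. Parts 1 and 3 follow, using Minkowski's inequality for the Lipschitz claim.

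For part 2, use balance to replace $\psi$ by $\psi-Af$, with $f$ the minimizer for $\psi$. Then apply the formula for $Q^{1/2}$ and Cauchy–Schwarz.

For part 4, write $\phi\le Af+y\mathbf 1-s$. Under (I), consider an $x$ at which $H$ is not almost everywhere zero. By balance, each of its coordinates is positive on a set of positive measure. This forces $\hat f<f+y$ and $\hat f>f-y$. Thus $w:=\phi-A\hat f\le2y\mathbf 1-s$. The same inequality is immediate under (O). It gives $\|H\|\lesssim y$. If $H_j>0$, then (A.1) gives $w_j\ge-M\|H\|$, and so $s_j\lesssim y$. ∎

**Lemma A.2 (Shifting the Inequalities).** *Let Assumptions 3.1–3.4 hold and $P(\mathcal T)=1$. If $\hat R$ uses $\hat\Omega_{b'}$ and $b'-b\to0$ in $\Theta$, then*

$$\hat R[\psi]=(1+o(1))R_b[\psi]\quad\text{uniformly in }\psi. \tag{A.2}$$

*For $0\le y\to0$, put $b^\pm=b^\circ+\frac{\delta}{\delta\mp y}(b-b^\circ)$. Then*

$$\hat R[\gamma_b-y\mathbf 1]\ge(1-o(1))\rho(b^-),\qquad\hat R[\gamma_b+y\mathbf 1]\le(1+o(1))\rho(b^+),$$

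*where the second inequality requires $b^+\in\Theta$.*

*Proof.* The entries of $\Omega_b$ are quadratic polynomials in $b$ that are uniformly bounded on $\Theta$. They are therefore uniformly Lipschitz there. The function $Q(w,\Omega)$ decreases in $\Omega$ and is homogeneous of degree $-1$ in it. Assumption 3.4 now gives (A.2).

Since $\gamma_b$ is affine in $b$,

$$\gamma_{b^\pm}=\frac{\delta}{\delta\mp y}\Big(\gamma_b\mp\frac y\delta\,\gamma_{b^\circ}\Big).$$

Insert $\gamma_{b^\circ}\preceq-\delta\mathbf 1$, and apply Lemma A.1(3) and (A.2). ∎

**Lemma A.3 (Power of a Given Instrument).** *Let Assumptions 3.1, 3.2 and 3.4 hold. Let $H$ be a balanced instrument determined by the auxiliary sample, with $\hat EH'\hat\Omega_bH=1$ and $\|H\|_\infty=o(\sqrt N)$. If $N^{-1/2}\sum_iG(X_i)\ge c-o_P(1)$, then (2.6) holds with probability at least $\Phi(c-z_\tau)-o(1)$.*

*Proof.* Assumption 3.4 gives $E\xi^2\to1$ and $E(E[\xi\mid X])^2\to0$. Both $E\xi^4$ and $\hat E\|H\|^4$ are $O(\|H\|_\infty^2)=o(N)$. By Lyapunov's theorem,

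$$N^{-1/2}\sum_i(\xi_i-E[\xi_i\mid X_i])\Rightarrow N(0,1).$$

By Chebyshev's and Markov's inequalities, the right side of (2.6) is $\sqrt N(z_\tau+o_P(1))$. Finally, $\sqrt NE|B(X)|\lesssim\sqrt Nr_N\to0$. The result follows from (2.5). ∎
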